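# Synchronizing a fleet at one refueling plant: linear relaxations and limits of approximation

Claude

*Autonomous unpublished manuscript*

**Abstract** Bendali, Mole Kamga, Mailfert, Quilliot and Toussaint modeled the synchronization of one hydrogen vehicle with a micro-plant, and left the case of several vehicles for future work. We study any number of vehicles sharing one pump, under the assumption that hydrogen is in ample supply. This case contains the scheduling of chains of unit tasks with minimum time lags on one machine, for which the best makespan ratio known to us was 2. By rounding linear relaxations, we obtain a $(5/4+\varepsilon)$-approximation for the makespan and a polynomial time approximation scheme for the total tour time. We then prove that the makespan has no such scheme unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O((\log\log n)^2)})$, even when all refueling stops are prescribed. Three vehicles that use the pump for a constant share of the time are enough for this hardness. In contrast, the achievable ratio tends to 1 when the largest share of a vehicle in an optimal schedule tends to 0.

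**Keywords:** Synchronization, Vehicle refueling, Time lags, Linear relaxation, Non-crossing matching, Hardness of approximation.

## 1 Introduction

Vehicles that draw their hydrogen from the same micro-plant must take turns at the pump, and a wait at one visit postpones all later ones. In the Synchronous Management of Energy Production and Consumption problem (SMEPC) [6, 7], a single vehicle follows a fixed tour. The authors of [7] describe its refuelings by time-consistent matchings between periods and stations, look for inequalities that strengthen the linear relaxation, and name several vehicles as a next step. We ask how closely a linear formulation, or any efficient method, can synchronize a fleet.

When hydrogen is abundant and the stops are prescribed, each vehicle is a chain of unit tasks separated by minimum time lags. Such one-machine problems were studied by Wikum, Llewellyn and Nemhauser [18], and they reappear as self-suspending tasks in real-time systems [10]. Minimizing the makespan is strongly NP-hard [19]. List scheduling gives a ratio that tends to 2 as the lags grow [8], and constant ratios are known for sums of completion times [14]. For arbitrary chains and lags, we know of no earlier makespan ratio below 2. Nor do we know of a result deciding whether either criterion has a polynomial time approximation scheme (PTAS). The closest results concern job shops: a 1.45-approximation for two machines with unit operations [5], and the conditional absence of a PTAS for two machines, or three with preemption [13].

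We prove three results for fleets with ample hydrogen.

- The makespan can be approximated within $5/4+\varepsilon$. The ratio is $1+O(\varepsilon)$ if, in some optimal schedule, no vehicle uses the pump for more than a fraction $\varepsilon^4$ of the time (Theorem 4.3).
- The total tour time has a PTAS (Theorem 4.4).
- The makespan has no PTAS unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O((\log\log n)^2)})$ (Theorem 5.5). Under the same hypothesis, no relaxation solvable in polynomial time can bring the gap below some constant, whatever valid inequalities it uses.

Both algorithms are deterministic and also choose the refueling stops. The negative result concerns a special case, so it extends to fleets with production constraints and costs.

Several tools are borrowed. Random delays followed by an expansion of overloaded periods come from shop scheduling [17, 5], and geometric classes of completion times are standard [1]. The reduction uses the tensor test for quadratic equations [4] and a sum-check protocol [12] in the folding form of [9]. It also uses a distance preservation argument of the kind found in [15, 2] and the greedy codes of [16]. Nested shifts of strings appear in [3], and interactive proofs were related to subsequence problems in [11]. We prove the versions that we need.

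Section 2 defines the problem and Section 3 gives a linear formulation. The algorithms are in Section 4 and the lower bound is in Section 5. Section 6 lists open questions.

## 2 Problem description, definitions and notations

### 2.1 The model

Time is divided into periods $i=0,1,\dots$ of length $p$. As in [7], a vehicle visits stations $0,\dots,M+1$ in this order, the first and last being the depot. It covers *leg* $j$, from station $j$ to station $j+1$, in one of two ways:

- directly, with time $t_j$ and energy $e_j$;
- through the plant, with time $d_j$ and energy $\epsilon_j$ to reach it, then $d^*_{j+1}$ and $\epsilon^*_{j+1}$ to leave it.

A refueling occupies one whole period $i\ge1$. The tank has capacity $C^{\rm Veh}$. It holds $E_0$ at the start and must hold at least $E_0$ at the end.

We consider $K$ vehicles, each with its own data. At most one of them may refuel in a period. Hydrogen is in *ample supply*: production restricts neither the periods nor the amounts of the refuelings, and its cost is left out. This holds, for instance, if the plant can produce and store the whole demand in period 0 at no cost.

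A vehicle $v$ may then fill its tank at every visit, so it is described by an acyclic digraph $G_v$. The nodes are the legs, a source and a sink. There is an arc $(j,j')$, $j<j'$, if a full tank lasts from a refueling on leg $j$ to one on leg $j'$. Its *lag* is

$$w(j,j')=1+\left\lceil (d^*_{j+1}+t_{j+1}+\dots+t_{j'-1}+d_{j'})/p\right\rceil. \tag{1}$$

Arcs leaving the source represent the possible first refuelings. Their lag is the travel time in periods, rounded up. Arcs entering the sink represent the possible last refuelings. Their lag is one plus the rounded remaining travel time.

Our algorithms accept any acyclic digraphs with positive integer lags, provided that each has a source-sink path and no source-sink arc. We write $n$ for the total number of nodes.

### 2.2 The objectives

A *timetable* of $v$ is a source-sink path with inner nodes $j_1,\dots,j_s$, together with periods $i_1,\dots,i_s$ such that

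$$i_1\ge w(\text{source},j_1),\qquad i_{k+1}-i_k\ge w(j_k,j_{k+1}).$$

Its *size* is $s$ and its *return time* is $C_v=i_s+w(j_s,\text{sink})$. A *schedule* gives a timetable to each vehicle and uses no period twice.

The tour duration minimized in [7] extends to fleets in two ways: the *makespan* $\max_vC_v$ and the *total tour time* $\sum_vC_v$. We denote by OPT the optimum of the criterion under study.

## 3 A linear programming formulation

Fix $\varepsilon\le1/4$ with $1/\varepsilon$ an integer.

**Lemma 3.1.** The schedules of $k$ given vehicles with return times at most $T$ correspond to the source-sink paths of an acyclic digraph of size $(nT)^{O(k)}$. Bounds on the sizes of the timetables may also be imposed.

*Proof.* Use layers $0,\dots,T$. A node of layer $i$ records, for each vehicle, the leg and period of its latest refueling and its number of refuelings so far. An arc into layer $i$ lets at most one vehicle refuel in period $i$, along an arc of $G_v$ whose lag is respected. A node of layer $T$ is joined to the sink if every vehicle can return by time $T$ and the size bounds hold. □

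Unit flows in this digraph are probability distributions on schedules. A flow decomposes into polynomially many paths, and the expected use of each period and the expected return times are linear in it. For fixed $k$, both criteria can be optimized exactly in time polynomial in $n$ and $T$.

For a horizon $T$ and a set $A$ of at most $\varepsilon^{-4}$ vehicles, the program $LP(T,A)$ has the following variables:

- one distribution on the schedules of $A$ with return times at most $T$;
- for each $v\notin A$, a distribution on its timetables with return time at most $T$ and size at most $\varepsilon^4T$.

Let $a_i$ and $x_i$ be the expected numbers of vehicles in $A$ and outside $A$ that use period $i$. The synchronization constraints are

$$a_i+x_i\le1,\qquad i=1,\dots,T. \tag{2}$$

Let $T$ be the optimal makespan, and let $A$ consist of the vehicles with more than $\varepsilon^4T$ refuelings in an optimal schedule. Then $|A|\le\varepsilon^{-4}$ and $LP(T,A)$ is feasible.

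## 4 Rounding the linear relaxation

Arbitrary timetables can be made into a schedule by replacing each period requested $\lambda>1$ times with $\lambda$ periods. This *serialization* delays each refueling by at most the total number of refuelings.

We also need a finer version. Let $Q=\varepsilon^{-2}$ and cut the periods into *blocks* of $Q$ consecutive periods. The *overflow* of a block containing $\lambda$ refuelings is $(\lambda-Q)^+$. To *pad* a timetable is to delay its $k$-th refueling by $2kQ$, for every $k$. A padded timetable has at most one refueling per block.

**Lemma 4.1.** Take a schedule for some vehicles and padded timetables for the others. They can be merged into a schedule in which each refueling is delayed by at most $Q$ plus the total overflow of its own block and the earlier ones.

*Proof.* Append to each block as many periods as its overflow. The scheduled vehicles keep their positions within blocks, so their lags are respected. Put the other refuelings in the free periods of their own blocks. Two padded refuelings with lag $w$ were at distance at least $w+2Q$, so the whole blocks between them contain at least $w$ periods. The same argument applies to the lag from the source. □

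We will use twice the following consequence of the variance bound. If $Y$ is a sum of independent indicators and $\mathbb EY=O(Q)$, then

$$\mathbb E|Y-\mathbb EY|=O(\sqrt Q)=O(\varepsilon Q). \tag{3}$$

All implied constants in this section are absolute.

### 4.1 Makespan

**Lemma 4.2.** Take a solution of $LP(T,A)$ and let $P=\sum_ia_i$. In time polynomial in $n$ and $T$, one can compute a schedule of makespan at most

$$T+P(1-P/T)+O(\varepsilon T).$$

*Proof.* If $A$ contains every vehicle, any path of the flow will do. Otherwise $\varepsilon^4T\ge1$. Put $W=\lceil\varepsilon T\rceil$ and $\Delta=\varepsilon^2T\ge Q$.

Sample the schedule of $A$ and the other timetables independently. Delay the schedule of $A$ by $W$. Pad the timetable of each $v\notin A$ and delay it by $W+U_v-U'_v$, where all $U_v,U'_v$ are independent and uniform in $\{0,\dots,W-1\}$. Padding moves a refueling by at most $2\Delta$. By Lemma 4.1, it remains to bound the total overflow.

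From now on, subtract $W$ from all period numbers. The law of $U_v-U'_v$ is $\kappa(u)=(W-|u|)^+/W^2$. Extend $a$ and $x$ by zero, and let $g=\kappa*x$. By (2),

$$0\le g\le1-\kappa*a. \tag{4}$$

Let $s,s'$ lie in the same block $b$. A $k$-th refueling sampled at period $i$ lands on $s'$ with probability $\kappa(s'-i-2kQ)$. This is at most $\kappa(s-i)+3\Delta/W^2$, and it vanishes unless $|s-i|<W+3\Delta$. Since $x_i\le1$, the vehicles outside $A$ put an expected load of at most $g(s)+O(\varepsilon)$ on $s'$.

Let $f_b$ and $Y_b$ count the refuelings in $b$ of the vehicles in $A$ and outside $A$, and let $g_b=\min_{s\in b}g(s)$. We have shown that $\mathbb EY_b\le Qg_b+O(\varepsilon Q)$. Moreover $(f_b+Qg_b-Q)^+\le f_bg_b$, because $(Q-f_b)(1-g_b)\ge0$. With (3), this gives

$$\mathbb E(f_b+Y_b-Q)^+\le\sum_{s\in b}a_s\,g(s)+O(\varepsilon Q).$$

Only $O(T/Q)$ blocks can be used. By (4), the expected total overflow is therefore at most

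$$P-\sum_sa_s(\kappa*a)(s)+O(\varepsilon T).$$

Let $\chi$ be the law of $U_v$. The function $\chi*a$ has sum $P$ and at most $T+W$ nonzero values. By the Cauchy–Schwarz inequality,

$$\sum_sa_s(\kappa*a)(s)=\sum_s(\chi*a)(s)^2\ge\frac{P^2}{T+W}\ge\frac{P^2}{T}-W.$$

This proves the bound in expectation.

Each random choice has polynomially many outcomes. Once some choices are fixed, the law of each $Y_b$ can be computed by convolving indicators. The method of conditional expectations thus makes the construction deterministic. □

**Theorem 4.3.** Assume ample supply. For fixed $\varepsilon$, a schedule of makespan at most $(5/4+O(\varepsilon))\mathrm{OPT}$ can be computed in polynomial time. Its makespan is at most $(1+O(\varepsilon))\mathrm{OPT}$ if some optimal schedule gives every vehicle at most $\varepsilon^4\mathrm{OPT}$ refuelings.

*Proof.* Serializing the fastest timetables of all vehicles gives makespan at most $\mathrm{OPT}+n$. This suffices if $\mathrm{OPT}\ge n/\varepsilon$. In addition, apply Lemma 4.2 to every feasible $LP(T,A)$ with $T\le n/\varepsilon$, and keep the best schedule found. If $\mathrm{OPT}<n/\varepsilon$, one of these programs has $T=\mathrm{OPT}$, and $P(1-P/T)\le T/4$. Under the additional hypothesis we may take $A=\emptyset$, so that $P=0$. □

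### 4.2 Total tour time

**Theorem 4.4.** Under ample supply, the total tour time has a PTAS.

*Proof.* **Bounding the horizon.** Let $L_v$ be the length of a shortest source-sink path of $G_v$. Vehicle $v$ can be inserted in any schedule of the others with $C_v\le L_v+n$: follow this path, always taking the first admissible free period. We set aside the vehicles with $L_v\ge n/\varepsilon$ and insert them last, losing a factor of at most $1+\varepsilon$ on each. By the same insertion argument, an optimal schedule of the remaining instance has return times at most $n/\varepsilon+n$. We now consider only this instance.

**The last vehicles.** Put $\rho=2^{1/\varepsilon}$, and choose a constant $k_1$ with $\sum_{k\le k_1}1/k>\rho^2/\varepsilon^4$. If $K\le k_1$, use Lemma 3.1. Otherwise, let $C^*_1\ge C^*_2\ge\dots$ be the return times of an optimal schedule. For some $k\le k_1$, the number $\tau=C^*_{k+1}$ satisfies

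$$k\tau\le\varepsilon^4\rho^{-2}\,\mathrm{OPT}, \tag{5}$$

since otherwise these return times would sum to more than OPT.

By enumeration, we may assume that $\tau$ and the set $A$ of the $k$ last vehicles are known. Solve the problem for $A$ alone exactly. For the other vehicles, take distributions on timetables with return time at most $\tau$, and minimize $\sum_v\mathbb EC_v$ subject to $x_i\le1$ for all $i$. The two optimal values sum to at most OPT.

**Rounding.** Sample the timetables outside $A$ independently, and let $C_v$ denote the sampled return times. Choose $u$ uniformly in $\{0,\dots,1/\varepsilon-1\}$ and put $b_h=2^u\rho^h$ for $h\ge-1$. Vehicle $v$ has *class* $h$ if $b_h\le C_v<b_{h+1}$. It is *light* if its size is at most $\varepsilon^3b_h$, and *heavy* otherwise. A class can contain light vehicles only if $Q\le\varepsilon b_h$. Since $x_i\le1$, the expected number of refuelings in class $h$ is at most $b_{h+1}$.

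The classes with $b_h\le\tau$ are scheduled one after another, in increasing order. Each has two stages.

1. Pad the light timetables, delay them by independent uniform amounts in $\{0,\dots,b_h-1\}$, and apply Lemma 4.1. This stage is allotted $2b_{h+1}$ periods plus its total overflow.
2. Serialize the heavy timetables. This stage is allotted $b_{h+1}$ periods plus its number of refuelings.

The schedule of $A$ follows the last stage.

**Cost.** Fix $u$. In a light stage, a refueling sampled at $i$ lands on $s$ with probability at most $1/b_h$, and only if $s-(1+2\varepsilon)b_h<i\le s$. So each period has expected load at most $1+3\varepsilon$. By (3), each block has expected overflow $O(\varepsilon Q)$. Both stages of class $h$ therefore have expected length $O(b_{h+1})$.

These estimates remain true conditionally on the choices of any one vehicle. Indeed, it adds at most $1\le\varepsilon Q$ refuelings to a block of a light stage, and at most $b_{h+1}$ to a heavy stage.

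Given its own choices, a light vehicle $v$ of class $h$ sees its stage start at expected time $O(b_h)$. Its refuelings lie in the first $O(C_v/Q)$ blocks of that stage. Its expected final return time is thus at most

$$C_v+O(\varepsilon C_v)+O(b_h).$$

For fixed $C_v$, the $1/\varepsilon$ choices of $u$ give values of $b_h$ that are distinct powers of two, all at most $C_v$. Their average is at most $2\varepsilon C_v$. The light vehicles therefore cost at most $1+O(\varepsilon)$ times the value of the linear program.

The expected number of heavy vehicles of class $h$ is at most $\rho/\varepsilon^3$, and each returns at conditional expected time $O(b_{h+1})$. Their total expected cost is $O(\rho^2\tau/\varepsilon^3)$. Delaying $A$ costs $O(k\rho\tau)$ in expectation. By (5), both terms are $O(\varepsilon)\mathrm{OPT}$.

Finally, the cost bound provided by the stage lengths and Lemma 4.1 is a sum of polynomially many terms. Each is a function of the choices of one vehicle, multiplied by a constant, a block overflow or a number of refuelings. Its conditional expectations can be computed as in Lemma 4.2, so the algorithm can be derandomized. □

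## 5 Structural study and inapproximability

We start from the NP-complete problem of deciding whether a system of quadratic equations over $\mathbb F_2$ is solvable. Let $\nu$ be the size of the system. We may assume that it has exactly $\nu$ variables.

The reduction has four steps. A protocol with many players first reduces the system to agreement on one element of $\mathbb F_4$. Its messages are then encoded by non-crossing matchings, agreement is enforced by capacities, and the players become vehicles.

### 5.1 An agreement protocol

Take a field of characteristic 2 with between $2\nu$ and $4\nu$ elements. For all $\alpha,\beta$ in this field, write the linear form $x\mapsto\mathrm{Tr}(\beta\sum_lx_l\alpha^{l-1})$ on $\mathbb F_2^\nu$ as $\langle x,g\rangle$. Let $\mathcal G$ be the list of these vectors $g$. If $x\ne0$, the inner sum is nonzero for at least half of the $\alpha$. Hence $\langle x,g\rangle=1$ for at least a quarter of the list.

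There are $m=|\mathcal G|^2$ *players* $v=(g,g')$. For a binary $\nu\times\nu$ matrix $X$, put

$$E_v(X)=\big(\langle\operatorname{diag}X,g\rangle,\ \langle\operatorname{diag}X,g'\rangle,\ g^{\mathsf T}Xg'\big).$$

If $X\ne0$, the last entry is nonzero for at least $1/16$ of the players. Let $S=\{(a,b,ab):a,b\in\mathbb F_2\}$ and $x=\operatorname{diag}X$. If $X=xx^{\mathsf T}$, then every $E_v(X)$ lies in $S$. Otherwise, the previous remark applied to $X-xx^{\mathsf T}$ shows that at least $1/16$ of them lie outside $S$.

In the system, replace $x_lx_{l'}$ by $X_{ll'}$ and $x_l$ by $X_{ll}$. We may assume that the resulting linear system is consistent. Write its solutions as $X_0+\sum_{l=1}^Dz_lX_l$, where $D=O(\nu^2)$ is a power of two and $D\ge2$; some $X_l$ may be zero. The original system is solvable if and only if one of these matrices has the form $xx^{\mathsf T}$.

Let $B_v$ be the $3\times D$ matrix with columns $E_v(X_1),\dots,E_v(X_D)$. For a finite field $F$ of characteristic 2, these initial matrices define the code

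$$\mathcal C_F=\{(B_vz)_v:z\in F^D\}\subseteq(F^3)^m.$$

The distance between two words is the fraction of players on which they differ. Expanding in a basis of $F$ over $\mathbb F_2$ shows that distinct codewords are at distance at least $1/16$. Put

$$\varphi(y)=\min\{1/64,\operatorname{dist}(y,\mathcal C_F)\}.$$

**Lemma 5.1.** Let $y^0,y^1,y^2\in(F^3)^m$ and $0\le\delta\le1/64$. Suppose that, for all codewords $c^0,c^1,c^2$, at least a fraction $\delta$ of the players have $y^l_v\ne c^l_v$ for some $l$. Then, for uniform $r\in F$,

$$\mathbb E\,\varphi(y^0+ry^1+r^2y^2)\ge(1-2/|F|)\,\delta.$$

*Proof.* Assume $\delta>0$ and denote the combination by $y(r)$. Call $r$ *close* if $\varphi(y(r))<1/64$. The claim is clear if at most two values are close.

Otherwise, interpolate nearest codewords at three close values by a polynomial $c(r)$ of degree at most 2 with coefficients in $\mathcal C_F$. Let $s$ be the fraction of players for which $y_v(r)-c_v(r)$ is a nonzero polynomial. Then $\delta\le s<3/64$. For any close $r$, a nearest codeword is at distance less than $1/16$ from $c(r)$, so it equals $c(r)$. Hence, for every $r$,

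$$\varphi(y(r))\ge\min\{1/64,\operatorname{dist}(y(r),c(r))\}\ge(\delta/s)\operatorname{dist}(y(r),c(r)).$$

Each of the nonzero polynomials has at most two roots, and the claim follows by averaging. □

In each *round* of the protocol, every player receives a private message, possibly empty. A public uniform *challenge* is then drawn. A *strategy* specifies all messages as functions of the earlier challenges.

Initially $F=\mathbb F_q$, where $q$ is the least number of the form $2^{2^l}$ with $q\ge4\log_2D$. As part of its first message, player $v$ receives $\sigma_v\in\mathbb F_2^3$ and sets $y_v=\sigma_v+E_v(X_0)$. There are two kinds of rounds.

- **Folding.** Split $B_v=(B^0_v\mid B^1_v)$ into halves. Player $v$ receives $y^-_v,y^+_v\in F^3$. After the challenge $r\in F$, it sets
$$y_v\leftarrow y^-_v+ry_v+r^2y^+_v,\qquad B_v\leftarrow rB^0_v+B^1_v.$$
- **Descent.** Here $B_v$ has one column, and $F=F'\oplus\theta F'$ for a subfield $F'$. There is no message. For the challenge $r\in F'$, let $\psi(a+\theta b)=a+rb$, applied entrywise. Set
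$$y_v\leftarrow\psi(y_v),\qquad B_v\leftarrow(\psi(B_v)\mid\psi(\theta B_v)),\qquad F\leftarrow F'.$$

The protocol performs $\log_2D$ foldings. While $F\ne\mathbb F_4$, it then performs a descent followed by a folding. At the end, $y_v$ and $B_v$ lie in $\mathbb F_4^3$. Player $v$ *accepts* $z\in\mathbb F_4$ if $\sigma_v\in S$ and $y_v=B_vz$.

**Lemma 5.2.** If the system is solvable, some strategy ensures that, for all challenges, some $z$ is accepted by all players. Otherwise, for every strategy, the expected minimum over $z$ of the fraction of players rejecting $z$ is at least $1/768$.

*Proof.* Given a solution $x$, send $\sigma_v=E_v(xx^{\mathsf T})$. Then $y_v=B_vz$ for a common vector $z$. In a folding, write $z=(z^0,z^1)$ and send $y^-_v=B^1_vz^0$ and $y^+_v=B^0_vz^1$. The relation is preserved with $z\leftarrow z^0+rz^1$. In a descent it is preserved with $z^0+\theta z^1$ replaced by $(z^0,z^1)$.

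Now suppose that there is no solution. We are done if $\sigma_v\notin S$ for at least $1/32$ of the players, so assume the contrary. For each solution $X$ of the linear system, more than $1/32$ of the players then have $\sigma_v\ne E_v(X)$. Thus the initial word $y$ is at distance more than $1/32$ from $\mathcal C_{\mathbb F_2}$. The same holds for $\mathcal C_F$, as one sees by applying an $\mathbb F_2$-linear projection of $F$ onto $\mathbb F_2$. Initially, therefore, $\varphi(y)=1/64$.

Lemma 5.1 applies to each round with $\delta=\varphi(y)$, conditionally on the past. For a folding, use the words $y^-,y,y^+$. For a descent, write $y=y^0+\theta y^1$ and use $y^0,y^1,0$ over $F'$, noting that $\mathcal C_F=\mathcal C_{F'}\oplus\theta\,\mathcal C_{F'}$. At the end,

$$\mathbb E\varphi(y)\ge\frac1{64}\Big(1-\frac2q\Big)^{\log_2D}\prod_{l\ge1}\Big(1-\frac2{2^{2^l}}\Big)^2\ge\frac1{64}\cdot\frac12\cdot\frac16 .$$

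Both kinds of rounds keep each column of $(B_v)_v$ in the code over the current field. So $(B_vz)_v$ is a codeword for every $z\in\mathbb F_4$, and at least a fraction $\varphi(y)$ of the players reject $z$. □

Let $R$ be the number of rounds. Using bases over $\mathbb F_2$, write a message of round $k$ as $\beta_k$ bits. Then $\beta=\sum_k\beta_k=O(\log\nu\log\log\nu)$. Call a sequence $r=(r_1,\dots,r_R)$ of challenges an *address*. There are $\nu^{O(\log\log\nu)}$ addresses.

The final $B_v$ depends only on $v$ and $r$, and we denote it by $B_{v,r}$. If $\mu_v\in\mathbb F_2^\beta$ lists the messages of $v$, the final values satisfy

$$(\sigma_v,y_v)=\Lambda_r(\mu_v)+c_{v,r}, \tag{6}$$

where $c_{v,r}$ does not depend on the messages, and the $\mathbb F_2$-linear map $\Lambda_r$ does not depend on $v$.

### 5.2 Non-crossing matchings

An *alignment instance* consists of $m$ words of length $H'$ over an alphabet $\Gamma$, and of $H\ge H'$ ordered *columns*. Each column has a set of *forbidden* pairs in $\Gamma^2$.

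An *alignment* gives, for each word, a non-crossing matching between its positions and the columns. No column may receive both letters of one of its forbidden pairs. In particular, a forbidden pair $(a,a)$ excludes the letter $a$. The alignment is *complete* if all positions are matched. Its *defect* is the fraction of the $mH$ pairs (word, column) in which the column is unmatched.

**Lemma 5.3.** There is a fixed alphabet $\Gamma$ with the following property. For each fixed $0<\eta\le1/2$, one can build in time $\nu^{O((\log\log\nu)^2)}$ an instance with $H'\ge(1-\eta)H$ and $H\ge1/\eta$ such that:

- if the system is solvable, a complete alignment exists;
- otherwise, every alignment has defect at least $2^{-14}$.

*Proof.* **Construction with addresses.** Let $L=\lceil\beta/\eta\rceil$. The columns are the sequences

$$(i_1,r_1,\dots,i_R,r_R),\qquad i_k\in\{0,\dots,L\}^{\beta_k},$$

where $r$ is an address. We abbreviate them as $(i,r)$. The positions are defined likewise, with $L-1$ in place of $L$. Both sets are ordered lexicographically. Then $H\ge L\ge1/\eta$ and $H'/H=(L/(L+1))^\beta\ge1-\eta$. For now, we add the rule that a position can only be matched to a column with the same address.

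Column $(i,r)$ has the label $\Lambda_r(i\bmod2)$. The letter of word $v$ at position $(i',r)$ is

$$\big(\Lambda_r(i'\bmod2)+c_{v,r},\ B_{v,r}\big).$$

These letters belong to a fixed finite set. In a column with label $\xi$, a letter $(\xi',B)$ *accepts* $z$ if $\xi+\xi'=(\sigma,Bz)$ for some $\sigma\in S$. We forbid the pairs of letters that accept no common $z$.

A letter accepts no element, one element, or all of $\mathbb F_4$. So a set of letters contains no forbidden pair exactly when all its letters accept a common $z$. By (6), matching position $(i',r)$ to column $(i,r)$ simulates player $v$ with messages $i+i'\bmod2$.

**Solvable systems.** Take the strategy of Lemma 5.2, and regard its messages $\mu_v(r)$ as integer vectors with entries 0 and 1. Match position $(i',r)$ of word $v$ to column $(i'+\mu_v(r),r)$. The shift of $i'_k$ depends only on $r_1,\dots,r_{k-1}$, so this map is increasing. It gives a complete alignment.

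**Unsolvable systems.** Take an alignment of defect $d$ and fix a word $v$. A *group of level $k$* is the set of columns, or of positions, with a given prefix $(i_1,r_1,\dots,i_k)$. A group of columns is *split* if its partners lie in several groups of positions of that level.

A split group of level $k$ contains two successive matched columns whose partners lie in different groups. Their $k$-th challenges satisfy $r_k\le r'_k$. All positions between the two partners are unmatched. They include the positions with $k$-th challenge above $r_k$ in the first partner's group, and those with $k$-th challenge below $r'_k$ in the second. Together these amount to at least half a group of positions, hence to at least a quarter of the size of the split group.

Maximal split groups are disjoint and give disjoint sets of unmatched positions. A word has no more unmatched positions than unmatched columns. So, over all words, at most $5dmH$ pairs (word, column) have a column that is unmatched or lies in a split group.

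For a group $G$ of columns of level $k$, define $i'_v(G)$ as follows. If $G$ has partners in word $v$ and is not split, it is the index $i'_k$ that they share. Otherwise it is zero. Each fixed $i=(i_1,\dots,i_R)$ now defines a strategy, whose $k$-th message to $v$ is

$$i_k+i'_v(G)\bmod2,\qquad G=(i_1,r_1,\dots,r_{k-1},i_k).$$

Suppose that, for word $v$, column $(i,r)$ is matched and lies in no split group. Its letter then accepts the same values as player $v$ under this strategy and the challenges $r$. All letters in a column accept a common value. Averaging Lemma 5.2 over $i$ gives $5d\ge1/768$, so $d\ge2^{-12}$.

**Removing the address rule.** Let $\gamma=2^{-16}$, and take an alphabet of $q_0=8^{1/\gamma}$ *marks*. Let $\ell=O(\log H)$ be a multiple of $1/\gamma$ with $2^\ell\ge H$. A string of $\ell$ marks has a common subsequence of length $\gamma\ell$ with at most $4^\ell q_0^{(1-\gamma)\ell}=q_0^\ell/2^\ell$ such strings. In time $H^{O(1)}$, we can thus greedily assign strings to the addresses so that no two have such a subsequence.

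Replace each column and each position by $\ell$ consecutive copies, marked by the string of its address. A new letter is an old letter with a mark. A new column forbids the old pairs, whatever their marks, and excludes the letters whose mark differs from its own. Complete alignments carry over.

Conversely, take a new alignment of defect $d$. For each word, at most $2H$ pairs (old column, old position) are joined by an edge, because the matching is non-crossing. A pair with different addresses carries fewer than $\gamma\ell$ edges. Deleting these edges leaves defect at most $d+2\gamma$.

Choose $u$ such that the $u$-th copies of the columns have defect at most $d+2\gamma$. For each word, assign to an old column the old position matched to its $u$-th copy, if any. This assignment is nondecreasing, preserves addresses and avoids forbidden pairs.

Adjacent old columns have different last challenges. So if two successive assigned columns receive the same position, an unassigned column lies between them. Dropping the later column of each such pair at most doubles the defect, and gives an alignment obeying the address rule. For an unsolvable system, $2d+4\gamma\ge2^{-12}$, whence $d\ge2^{-14}$. □

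### 5.3 Capacity constraints

A *window instance* has ordered windows $\pi=1,\dots,\Pi$ with integer capacities $c_\pi$. It also has *jobs*, which are sequences of operations of positive integer sizes.

A *service* assigns to each job, in each window, one of its operations and a nonnegative integer amount of that operation. Three conditions are required:

- the operations assigned to a job are nondecreasing along the windows;
- the amounts in a window sum to at most its capacity;
- the amounts of an operation sum to at most its size.

The *loss* is the total size left unserved. A service is *perfect* if each operation is served entirely in one window.

**Lemma 5.4.** There is a constant $\delta_0>0$ such that one can build, in time $\nu^{O((\log\log\nu)^2)}$, a window instance with capacities at most $11m$ satisfying the following. If the system is solvable, it has a perfect service. Otherwise, every service has loss at least $\delta_0m\Pi$.

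*Proof.* Start from Lemma 5.3, with $\eta$ to be chosen at the end. Implied constants in this proof depend only on $\Gamma$.

**Construction.** Each column gives $|\Gamma|^2+2$ consecutive *slots* of five windows: two initial slots, then one slot for each pair $(a,a')\in\Gamma^2$, in a fixed order. A column thus has $J=5(|\Gamma|^2+2)$ windows, and $\Pi=JH$. Window $\pi$ has capacity $m(1+\omega_\pi)$, where the *surplus* $\omega_\pi$ is given below.

| Slot | Surpluses of its five windows |
|---|---|
| First initial slot | 0, 2, 2, 2, 10 |
| Second initial slot | 2, 2, 2, 2, 10 |
| Pair that is not forbidden | 0, 2, 2, 2, 10 |
| Forbidden pair | 0, 1, 2, 1, 10 |

Each word gives a *word job*, in which a letter $a$ becomes $J$ operations numbered like the windows of a column. The following operations have size 2:

- those numbered $2,\dots,10$;
- the second operation of every slot $(a,\cdot)$;
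- the fourth operation of every slot $(\cdot,a)$.

The others have size 1. One further job, the *selector*, has three operations for each slot of the instance: two *short* ones of size $m$, then a *long* one of size $9m$.

**Solvable systems.** Follow a complete alignment, serving each letter in the windows of its column. The word jobs use at most $2m$ in any window, and at most $m$ in a window of surplus 0. In a forbidden slot, one of the two letters is absent, so they use at most $m$ in the second or in the fourth window. In every slot, the selector can therefore use windows 2, 3, 5 or windows 3, 4, 5.

**The word jobs.** Conversely, take a service of loss $\lambda$, and put $Z=\lambda+\eta mH\ge m$. Call $(v,\pi)$ *regular* if window $\pi$ serves an entire operation of word job $v$.

A word job of loss $\lambda_v$ has at least $JH'-\lambda_v$ fully served operations. Each uses one regular window or at least two other windows. Hence at most $2J(H-H')+2\lambda_v$ windows are irregular for this job. If $e_\pi$ counts the word jobs that are irregular at $\pi$, then

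$$\sum_\pi e_\pi=O(Z). \tag{7}$$

Let $n_\pi$ count the regular word jobs whose operation in $\pi$ has size 2, and let $s_\pi$ be the amount given to the selector. The capacity constraint implies

$$n_\pi+s_\pi\le m\omega_\pi+e_\pi. \tag{8}$$

Call $(v,\pi)$ *faulty* in any of these cases:

- it is irregular;
- it is regular, its operation has size 2, and $\omega_\pi=0$;
- both $(v,\pi)$ and $(v,\pi+1)$ are regular, but their operations are not consecutive.

In the third case an operation in between is lost. With (7) and (8), there are thus $O(Z)$ faulty pairs.

Say that $v$ is *aligned* on column $t$ if the windows of $t$ serve, entirely and in order, the operations of one letter of $v$. Suppose that $t<H$ and that $v$ has no faulty pair in columns $t$ and $t+1$. These columns serve $2J$ consecutive operations, which include a whole letter. Its operations $2,\dots,10$ occupy nine consecutive windows of positive surplus. Such windows are necessarily numbered $2,\dots,10$ in their column. The numberings of operations and windows therefore agree, and $v$ is aligned on $t$.

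So all but $O(Z)$ pairs $(v,t)$ are aligned. The aligned pairs define non-crossing matchings. Let $n_{t,a}$ count the words aligned on $t$ with letter $a$.

**The selector.** For a slot $\mathcal S$, let $e(\mathcal S)=\sum_{\pi\in\mathcal S}e_\pi$. A long operation is *pinned* if it is assigned to the fifth window of some slot. Let $u$ be the number of unpinned ones.

The windows assigned to an operation form an interval. So an unpinned operation is either assigned nowhere or confined to the first four windows of one slot $\mathcal S$. By (8), these windows give the selector at most $8m+e(\mathcal S)$ in total. Since long operations have size $9m$, we obtain $mu\le\lambda+\sum_\pi e_\pi=O(Z)$.

For each pinned operation, choose one fifth window to which it is assigned. There are as many long operations as slots, so exactly $u$ fifth windows are not chosen. For all but $2u+1$ slots $\mathcal S$, the fifth windows of $\mathcal S$ and of the preceding slot are both chosen. Between the two corresponding long operations lie two consecutive short ones. They can only be served in the first four windows of $\mathcal S$, and different slots give different short operations.

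Suppose that such a slot represents a forbidden pair $(a,a')$ of column $t$. If the operation assigned to its third window comes after the first short operation, then the latter is confined to windows 1 and 2. By (8), it receives at most $m-n_{t,a}+e(\mathcal S)$. Otherwise the second short operation is confined to window 4, and receives at most $m-n_{t,a'}+e(\mathcal S)$.

In both cases, at least $\min(n_{t,a},n_{t,a'})-e(\mathcal S)$ is lost. Summing over slots,

$$\sum_t\ \sum_{(a,a')\text{ forbidden in }t}\min(n_{t,a},n_{t,a'})\le\lambda+\sum_\pi e_\pi+m(2u+1)=O(Z).$$

For each forbidden pair of each column, delete the edges of that column that carry the rarer of its two letters. This gives an alignment with $O(Z)$ unmatched pairs. For an unsolvable system, Lemma 5.3 yields $2^{-14}mH=O(\lambda+\eta mH)$. A sufficiently small constant $\eta$ then gives $\lambda\ge\delta_0m\Pi$. □

### 5.4 The fleet

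**Theorem 5.5.** There is a constant $\varepsilon_0>0$ such that, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O((\log\log n)^2)})$, no polynomial time algorithm approximates the optimal makespan within a factor $1+\varepsilon_0$. This holds even when:

- the vehicles have identical tanks and must refuel on every leg;
- the plant has a constant production rate, zero costs and ample supply;
- all vehicles except three have $o(\mathrm{OPT})$ refuelings.

*Proof.* We first build vehicles whose digraphs are paths, with lag 1 from the source. The *length* of a schedule is its last used period.

**From windows to periods.** Take the instance of Lemma 5.4 and let $G=11m$. A *clock* vehicle has $\Pi+1$ bursts of $G$ refuelings. Its lags are 1 within a burst, and $c_\pi+1$ between bursts $\pi$ and $\pi+1$.

Each job gives a vehicle. An operation of size $s$ becomes $s$ refuelings with lags 1, and successive operations are separated by lag $G$. Put

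$$T=(\Pi+1)G+\sum_\pi c_\pi\le33m\Pi.$$

If the clock never waits, it ends at period $T$ and leaves $c_\pi$ free periods after burst $\pi$. A perfect service fits in these gaps. Different gaps are separated by a burst, so all lags are respected.

Conversely, take a schedule of length $T+x$. Define window $\pi$ as the $c_\pi$ periods immediately after the last refueling of burst $\pi$. The clock does not use them. Since $c_\pi\le G$, a window meets at most one operation of each job. Only $x$ periods belong neither to the clock nor to a window, so we obtain a service of loss at most $x$. For an unsolvable system, $x\ge\delta_0T/33$.

**Removing the unit lags.** Travel times in SMEPC are positive, so (1) gives lags of at least 2. Double all lags between refuelings, and add a *filler* vehicle with $T$ refuelings separated by lags 2. An old schedule of length $T$ gives a new one of length $2T$, with the filler in the odd periods.

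Conversely, delete the filler's $T$ periods from a new schedule of length $2T+x$. No two of them are adjacent, so distances between the remaining periods are at worst halved. This leaves an old schedule of length $T+x$. Thus the optimal length is at most $2T$ for a solvable system, and at least $(2+\delta_0/33)T$ otherwise.

**Realization.** Let $p=2$. A vehicle with lags $w_1,\dots,w_M\ge2$ between its refuelings is given $M$ stations, with

$$d_j=d^*_j=w_j-1\quad(1\le j\le M),\qquad d_0=d^*_{M+1}=1,\qquad t_j=d_j+d^*_{j+1},$$

$$\epsilon_j=\epsilon^*_j=1,\qquad e_j=2,\qquad C^{\rm Veh}=2,\qquad E_0=1.$$

Times and energies are star metrics centered at the plant, so they satisfy the triangle inequality. The vehicle has one unit of fuel at each station and must refuel on every leg. Formula (1) gives the required lags. The source lag is 1 and the sink lag is 2, so the makespan is the length plus 2.

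The plant starts empty and has zero costs. Its capacity and production rate both equal the total demand, so it only needs to run in period 0. The horizon is taken large enough to be irrelevant.

Every vehicle other than the clock, the selector and the filler has at most $2\Pi=O(T/m)$ refuelings. The construction takes time $\nu^{O((\log\log\nu)^2)}$. For large $\nu$, a ratio $1+\varepsilon_0$ with $\varepsilon_0=\delta_0/100$ would distinguish solvable systems from unsolvable ones. □

The proof uses only the value of the optimum. It therefore applies to every relaxation solvable in polynomial time, including those strengthened by efficiently separable inequalities.

**Corollary 5.6.** Under the hypothesis of Theorem 5.5, let LB be any lower bound on the fleet makespan that is computable in polynomial time. Then $\mathrm{OPT}>(1+\varepsilon_0)\mathrm{LB}$ on infinitely many instances.

## 6 Conclusion

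With ample hydrogen, the two natural fleet versions of SMEPC behave differently. Linear relaxations approximate the total tour time arbitrarily well. For the makespan they give $5/4+\varepsilon$, and a constant gap is unavoidable under the stated complexity hypothesis. The same statements hold for chains of unit tasks with minimum time lags on one machine, the sum being taken over the completion times of the chains.

These results are theoretical: the constant $\varepsilon_0$ is very small, and the running times have large exponents. The best makespan ratio between $1+\varepsilon_0$ and $5/4$ remains open, as does hardness under $\mathrm P\ne\mathrm{NP}$ alone. It would also be useful to know which production constraints the algorithms can accommodate.
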